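# THE LARGE YIELD STRESS LIMIT OF WALL-DRIVEN BINGHAM FLOW IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the behavior of a stationary Bingham flow, driven by a sliding wall, as the yield stress $g$ tends to infinity. The container is a smooth image of a convex body in $\mathbb R^2$ or $\mathbb R^3$. One face slides along a family of coordinate lines, with a speed that vanishes at its edge or is cut off there. We assume a safe load condition, which we verify for flat lids, for nearly flat lids and for shallow containers with curved lids. The minimal energy is shown to be $g\int u+m\,g^{1/2}+o(g^{1/2})$, where $u$ is the wall speed. The constant $m>0$ is the value of a convex problem which couples a perfectly plastic flow to a flux along the wall. The velocity converges to a parabolic profile in a layer of width $g^{-1/2}$. Outside the layer it has size $g^{-1/2}$, and the yielded region does not retreat to the wall. The conclusions persist for Reynolds numbers $o(g^{1/2})$. The Tikhonov regularization with parameter $\gamma$ reproduces the energy expansion if and only if $\gamma/g^{3/2}\to\infty$. For the square cavity with a discontinuous lid velocity, we prove that the vortex strength is of exact order $g^{-1/2}$.

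*2020 Mathematics Subject Classification.* 76A05, 76M45, 49J45, 35B25, 74C05.

*Key words and phrases.* Bingham fluids, driven cavity, boundary layers, perfect plasticity, Tikhonov regularization.

## 1. Introduction

A Bingham fluid deforms only where its stress exceeds a threshold $g$, and it moves rigidly elsewhere. In slow flows of pastes and muds this threshold is much larger than the typical viscous stress. Viscosity then acts mainly in thin layers, and the problem is a singular perturbation of perfect plasticity.

Existence and regularity for the stationary problem are treated in [5, 8]. De los Reyes and González [4] derived a regularized optimality system, solved it by a semismooth Newton method and tested the method on the driven cavity. Their Table 2 shows the yielded region shrinking as $g$ grows. In the computations of [10, 16], which reach Bingham numbers of $10^3$, the vortex becomes weaker and its center approaches the lid. These experiments do not tell which flow is being approached, or how the regularization parameter must grow with $g$.

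The formal theory of viscoplastic boundary layers began with Oldroyd [13], who proposed the width $g^{-1/3}$. Piau [14] proposed the width $g^{-1/2}$ next to a wall. Balmforth, Craster, Hewitt, Hormozi and Maleki [2] used matched asymptotics and computations for plane flows to separate the two cases. They found Oldroyd's scaling in free shear layers, and a lubrication layer with a parabolic profile along walls. The exponent and the shape of the profile obtained below are thus predicted by these works.

Rigorous results on related limits concern unidirectional flows [7, 11] and thin domains [3]. We know of no published theorem that identifies the limit of the cavity flow, or that treats a viscoplastic wall layer with a three-dimensional velocity field.

In this paper we prove such a theorem, for flat and curved walls in dimensions two and three. The setting and the safe load hypothesis (H) are given in Section 2. The hypothesis holds, in particular, for every convex cavity whose flat lid slides in a fixed direction. If the wall $\Sigma$ has velocity $ue$, with $|e|=1$, and inner normal $n$, we show that
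$$
y_g(x+g^{-1/2}z\,n)\longrightarrow u(x)\Big(1-\frac z{h(x)}\Big)_+^2e(x),\qquad x\in\Sigma,\ z>0 .
$$
The width $h$ is not determined locally. The layer carries the flux $g^{-1/2}Q$, where $Q=uh/3$, and this flux must return through the container as a perfectly plastic flow $g^{-1/2}v$. For a flat lid and smooth fields, the resulting problem is to minimize
$$
\int|Dv|\,dx-\int_\Sigma v_1\,dS+\frac29\int_\Sigma\frac{u^3}{Q}\,dS,
\qquad \operatorname{div}v=0,\quad v\cdot n=-\partial_1Q\ \text{ on }\Sigma. \tag{1.1}
$$
Its solution has $v\neq0$. Therefore a fixed portion of the fluid keeps moving, however large $g$ is.

The proof is an asymptotic development of minima in the sense of [1]. The main difficulty is to approximate a limit flow by smooth ones. The limit energy degenerates at the wall and controls only the symmetric gradient. In three dimensions it also forbids any flux across the direction of sliding, and ordinary mollification creates such a flux. We average instead over affine maps that preserve the wall and its streamlines.

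The paper is organized in the following way. Section 2 states the problem. Section 3 introduces the limit problem and proves the lower bound, and Section 4 contains the approximation result. In Section 5 we construct the layer and prove the main result, Theorem 5.2. Section 6 deals with regularization and inertia, and Section 7 with the discontinuous lid of [4].

## 2. Problem statement

Let $d\in\{2,3\}$. For symmetric matrices we put $A\cdot B:=\frac12\operatorname{tr}(AB)$ and $|A|:=(A\cdot A)^{1/2}$. We write $Dy:=\nabla y+\nabla y^\top$, so that $|Dy|$ is the shear rate, and
$$a\odot b:=a\otimes b+b\otimes a,\qquad a\wedge b:=a\otimes b-b\otimes a .$$
The rowwise divergence is denoted by $\operatorname{Div}$ and the $L^2$ norm by $\|\cdot\|$. Full gradients carry the Frobenius norm. We fix a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Throughout,
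$$\varepsilon:=g^{-1/2},$$
$g$ is large, and constants $c,C$ do not depend on $g$.

Let $\mathbb H:=\{\xi=(\xi',\xi_d):\xi_d>0\}$. Let $\mathcal C\subset\mathbb H$ be bounded, open and convex, and suppose that $\overline{\mathcal C}\cap\partial\mathbb H$ has nonempty interior $\mathcal S$ in $\partial\mathbb H$. Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^d$, equal to the identity outside a compact set. We put
$$\Omega:=\Phi(\mathcal C),\qquad \Sigma:=\Phi(\mathcal S),\qquad G:=\Phi(\mathbb H).$$
The fluid occupies $\Omega$, and $\Sigma$ is the moving wall. On $\partial G$, let $n$ be the inner normal and let $e:=(\partial_1\Phi/|\partial_1\Phi|)\circ\Phi^{-1}$ be the direction of sliding. The case of a flat lid is $\Phi=\mathrm{id}$.

Let $\delta\in C^\infty(\overline G)$ be positive in $G$ and equal to the distance from $\partial G$ near $\partial G$. Let $r\in C^\infty(\Sigma)$ be a regularized distance from the edge $\partial\Sigma$ [15, Ch. VI]. Thus $r$ is comparable to that distance and $|\nabla^jr|\le Cr^{1-j}$. By convexity, $\{r<t\}$ has surface measure at most $Ct$, so that $r^{-1/2}\in L^1(\Sigma)$. Functions given on the wall are extended to a collar as constants along the normals.

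The wall speed is a function $u\in C^\infty(\partial G)$ that is positive on $\Sigma$. A jump of the velocity at the edge has infinite energy. We therefore prescribe speeds $u_g\in C^\infty(\Sigma)$ with
$$
u_g\ge0,\qquad u_g=u\ \text{ where } r\ge C/g,\qquad |\nabla^ju_g|\le C\min(1,gr)\,r^{-j}\quad(j=0,1,2). \tag{2.1}
$$
If $u$ vanishes on $\partial\Sigma$, one can take $u_g=u$. In every case one can take $u_g=(1-\eta(gr))u$.

With the viscosity normalized to one, the Bingham problem of [4, 5] is
$$
\min_{y\in Y_g}J_g(y):=\frac12\int_\Omega|Dy|^2\,dx+g\int_\Omega|Dy|\,dx, \tag{$\mathcal P_g$}
$$
where
$$Y_g:=\{y\in H^1(\Omega)^d:\operatorname{div}y=0,\ y=u_ge\text{ on }\Sigma,\ y=0\text{ on }\partial\Omega\setminus\Sigma\}.$$
Elements of $Y_g$ are extended by zero to fields in $H^1(G)^d$.

By convexity, there is a large $L$ such that the set $\{x+tn(x):x\in\Sigma,\ 0<t\le r(x)/L\}$ lies in $\Omega$ and in the collar. Let $\chi:=\eta(L\delta/r)$ on this set and $\chi:=0$ elsewhere in $G$. The divergence of an antisymmetric field is solenoidal. Hence
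$$
w_g^0:=\operatorname{Div}(u_g\,\delta\,\chi\,e\wedge n)\in Y_g,\qquad |\nabla w_g^0|\le C\min(g,1/r). \tag{2.2}
$$
In particular $Y_g\ne\emptyset$, and $(\mathcal P_g)$ has a unique solution. We call $y_g\in Y_g$ a family of *almost minimizers* if $J_g(y_g)\le\min J_g+o(g^{1/2})$.

Our hypothesis is a version of the safe load condition of plasticity [19], with a margin that vanishes at the moving wall.

**(H)** *There are an open set $\mathcal O\supset\overline\Omega$ and a smooth symmetric field $\sigma$ on $\mathcal O\cap\overline G$, with $\operatorname{Div}\sigma=0$, whose trace-free part $\tau$ satisfies*
$$\tau=-e\odot n\ \text{ on }\mathcal O\cap\partial G,\qquad |\tau|\le1-c\,\delta\ \text{ in }\mathcal O\cap G,\quad c>0 .$$

It implies that a perfectly plastic material would stay at rest and let the wall slip past it.

**Proposition 2.1.** *Hypothesis (H) holds in each of the following cases.*

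(a) *$\Phi=\mathrm{id}$ and $\mathcal C$ is arbitrary.*

(b) *$\|\Phi-\mathrm{id}\|_{C^5}$ is smaller than a constant depending on $\mathcal C$.*

(c) *$\Phi$ is arbitrary and $\mathcal C\subset\{|\xi|<R,\ \xi_d<t_0\}$, where $t_0>0$ depends on $\Phi$ and $R$.*

The proof is given in the Appendix. From now on (H) is assumed. We define
$$W(x,A):=|A|-\tau(x)\cdot A,\qquad k:=-\partial_n|\tau|\ge c\quad\text{on }\overline\Sigma .$$
The function $W(x,\cdot)$ is convex and positively homogeneous, and $c\,\delta|A|\le W(x,A)\le2|A|$. The rescaled energy is
$$F_g(y):=\frac1\varepsilon\int_\Omega W(x,Dy)\,dx+\frac\varepsilon2\|Dy\|^2 .$$

**Lemma 2.2.** *Uniformly for $y\in Y_g$,*
$$J_g(y)=g\int_\Sigma u\,dS+g^{1/2}F_g(y)+O(1), \tag{2.3}$$
$$\|\nabla y\|^2=\|Dy\|^2+O(1), \tag{2.4}$$
$$\int_\Omega|y|\,dx\le C\int_\Omega\delta\,|Dy|\,dx. \tag{2.5}$$

*Proof.* Since $\operatorname{div}y=0$ and $\operatorname{Div}\sigma=0$,
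$$\int_\Omega\tau\cdot Dy=-\int_\Sigma\sigma n\cdot y=\int_\Sigma u_g=\int_\Sigma u+O(1/g).$$
This gives (2.3).

For smooth fields with bounded support that are tangent to $\partial G$, integration by parts yields
$$\int_G\big(\operatorname{tr}((\nabla y)^2)-(\operatorname{div}y)^2\big)=\int_{\partial G}\nabla^2\delta\,y\cdot y .$$
The identity extends to $H^1$ by density. Since $|Dy|^2=|\nabla y|^2+\operatorname{tr}((\nabla y)^2)$ and $u_g$ is bounded, (2.4) follows.

Cover $\overline\Sigma$ by finitely many balls, in each of which there is a basis of constant unit vectors $a$ with $a\cdot\nabla\delta\ge\frac12$. If $\varphi\ge0$ is a cutoff function in such a ball, then
$$\frac12\int_G\varphi|y\cdot a|\le-\int_G\delta\,a\cdot\nabla(\varphi|y\cdot a|)\le C\int_G\delta(|Dy|+|y|),$$
because $a\cdot\nabla(y\cdot a)=\frac12(Dy)a\cdot a$. Away from $\overline\Sigma$, $\delta$ is bounded below on $\overline\Omega$. Thus $\int|y|\le C\int\delta(|Dy|+|y|)$.

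For a small fixed $t$, the integral of $C\delta|y|$ over $\{\delta<t\}$ is absorbed by the left side. To the rest we apply the $L^1$ Poincaré–Korn inequality [19, Ch. II]. We use a connected Lipschitz domain $G'\Subset G$ that contains $\overline\Omega\cap\{\delta\ge t\}$ and a ball on which $y=0$. This proves (2.5). $\square$

## 3. The limit problem

**Definition 3.1.** A pair $(v,Q)$ is *admissible* if the following conditions hold.

- $v\in L^1(G)^d$ vanishes outside $\Omega$, and $Dv$ is a Radon measure in $G$ with $N(v):=(|Dv|-\tau\cdot Dv)(G)<\infty$.
- $Q$ is a finite nonnegative measure on $\overline\Sigma$.
- The measure $v\,dx+e\,Q$ is solenoidal:
$$\int_Gv\cdot\nabla\varphi\,dx+\int_{\overline\Sigma}e\cdot\nabla\varphi\,dQ=0\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^d). \tag{3.1}$$

Since $Dv$ is taken in $G$, slip along the fixed walls is included in $N(v)$. Let $Q_a$ be the density of the absolutely continuous part of $Q$. The limit problem is
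$$
m:=\inf_{(v,Q)\text{ admissible}}F(v,Q),\qquad F(v,Q):=N(v)+\int_{\overline\Sigma}k\,dQ+\frac29\int_\Sigma\frac{u^3}{Q_a}\,dS. \tag{$\mathcal P_\infty$}
$$
For a flat lid, the stress (A.2) and smooth fields, an integration by parts turns $F$ into (1.1).

For $y_g\in Y_g$ we define the outer and inner velocities
$$v_g:=y_g/\varepsilon,\qquad U_g(x,z):=y_g(x+\varepsilon z\,n(x)),\quad x\in\Sigma,\ z>0 .$$

**Proposition 3.2.** *Let $F_g(y_g)\le C$ along a sequence $g\to\infty$. Then there are a subsequence, an admissible pair $(v,Q)$ and a function $s\ge0$ on $\Sigma\times(0,\infty)$ with the following properties.*

(a) *$v_g\to v$ in $L^p_{\rm loc}(G)$ for $p<d/(d-1)$, and $v_g\,dx\rightharpoonup v\,dx+e\,Q$ as measures.*

(b) *$\liminf\int_\Omega W(x,Dv_g)\,dx\ge N(v)+\int k\,dQ$.*

(c) *$U_g\rightharpoonup(u-\int_0^zs)\,e$ in $L^2(\Sigma;H^1(0,Z))$ for every $Z$. Moreover $Q_a>0$ a.e. With $h:=3Q_a/u$ and $s_*:=\frac{2u}h(1-\frac zh)_+$,*
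$$\liminf\frac\varepsilon2\|Dy_g\|^2\ge\frac12\iint s^2\ge\frac29\int_\Sigma\frac{u^3}{Q_a}+\frac12\iint(s-s_*)^2 .$$

*Proof.* (a) We have $\int\delta|Dv_g|\le C$, and hence $\int|v_g|\le C$ by (2.5). On bounded Lipschitz domains, $BD$ embeds compactly in $L^p$ for $p<d/(d-1)$ [19, Ch. II]. So, along a subsequence, $v_g\to v$ in $L^p_{\rm loc}(G)$, with $v\in L^1(G)^d$. We may also assume that, as measures on $\overline\Omega$,
$$v_g\,dx\rightharpoonup v\,dx+\mu,\qquad\delta|Dv_g|\,dx\rightharpoonup\nu,\qquad\delta\,Dv_g\,dx\rightharpoonup\Lambda .$$
Here $\mu$ is carried by $\overline\Sigma$ and $|\Lambda|\le\nu$. Let $Q$ be the restriction of $\nu$ to $\overline\Sigma$.

The nonnegative function $\delta\,W(x,Dv_g)$ has integral at most $Ct$ over $\{\delta<t\}$. Therefore $\nu-\tau\cdot\Lambda$ vanishes on $\overline\Sigma$. Since $|\tau|=1$ there,
$$\Lambda=\tau\,Q\quad\text{on }\overline\Sigma. \tag{3.2}$$
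For a smooth vector field $a$, put $T:=\delta\,\eta(\delta/t)\,a\odot n$. Then $\int T\cdot Dv_g=-\int v_g\cdot\operatorname{Div}T$. The field $\operatorname{Div}T$ is bounded uniformly in $t$. It equals $a+(a\cdot n)n$ on $\partial G$ and tends to zero in $G$ as $t\to0$. Letting $g\to\infty$ and then $t\to0$, we obtain from (3.2)
$$\int a\cdot e\,dQ=\int\big(a+(a\cdot n)n\big)\cdot d\mu .$$
Hence $\mu=e\,Q$. Finally, (3.1) is the limit of the identity $\int v_g\cdot\nabla\varphi=0$.

(b) Split the integral with the weights $1-\eta(\delta/t)$ and $\eta(\delta/t)$. The first part is lower semicontinuous, because $\tau$ is continuous. In the second part we use
$$W(x,Dv_g)\ge\frac{1-|\tau|}\delta\;\delta|Dv_g| .$$
The quotient extends continuously to $\overline\Sigma$ with value $k$. So the lower limit of the second part is at least $\int k\,dQ$. Letting $t\to0$ gives (b), and shows that $(v,Q)$ is admissible.

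(c) For bounded $z$, the map $(x,z)\mapsto x+\varepsilon zn$ has Jacobian $\varepsilon(1+O(\varepsilon))$. By (2.4),
$$\iint_{z<Z}|\partial_zU_g|^2\le\varepsilon\|Dy_g\|^2+o(1). \tag{3.3}$$
Also $U_g(\cdot,0)\to ue$ in $L^2(\Sigma)$. Thus a subsequence converges weakly in every $L^2(\Sigma;H^1(0,Z))$ to some $U$ with $U(\cdot,0)=ue$. The bound on $\int|v_g|$ gives $U\in L^1(\Sigma\times(0,\infty))$.

Let $S_g(x,z):=\varepsilon Dy_g(x+\varepsilon zn)$. These fields are bounded in $L^2$ for $z<Z$. Tangential derivatives of $U_g$ enter $S_g$ with a factor $\varepsilon$, so $S_g\rightharpoonup S:=\partial_zU\odot n$. From $\int W(x,Dy_g)\le C\varepsilon$ we get
$$\iint_{z<Z}\big(|S_g|+(e\odot n)\cdot S_g\big)\to0 .$$
By lower semicontinuity, $S=-s\,e\odot n$ with $s:=|S|$. That is, $\partial_zU=-s\,e$.

Since $U$ is integrable, $\int_0^\infty s\,dz=u$ a.e. For continuous $\varphi\ge0$,
$$\iint_{z<Z}\varphi\,z\,s\le\liminf\int_{\{\delta<\varepsilon Z\}}\varphi\,\delta|Dv_g|\,dx\le\int\varphi\,dQ .$$
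Hence $0<\int_0^\infty zs\,dz\le Q_a$ a.e. These two moment relations give
$$\int_0^\infty s\,s_*\,dz\ge\frac{2u}h\Big(u-\frac{Q_a}h\Big)=\frac{4u^2}{3h}=\int_0^\infty s_*^2\,dz .$$
Therefore $\int s^2\ge\int s_*^2+\int(s-s_*)^2$. Since $\frac12\int s_*^2\,dz=\frac29u^3/Q_a$, the claim follows from (3.3). $\square$

## 4. Approximation by regular pairs

We call a pair $(v,Q)$ *regular* if $Q$ has a density $0\le Q\in C_c^\infty(\Sigma)$ and
$$v=v_0+\operatorname{Div}B,\qquad Bn=Q\,e\ \text{ on }\Sigma .$$
Here $v_0\in C_c^\infty(\Omega)^d$ is solenoidal, and $B$ is antisymmetric, smooth on $\overline G$ and compactly supported in $\Omega\cup\Sigma$. Regular pairs are admissible.

**Proposition 4.1.** *For every admissible $(v,Q)$ there are regular pairs $(v_j,Q_j)$ such that*
$$\limsup N(v_j)\le N(v),\qquad Q_j\,dS\rightharpoonup Q,\qquad(Q_a-Q_j)_+\to0\ \text{ in }L^1(\Sigma).$$

*Proof. Step 1: flattening the wall.* We use the Piola transformation
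$$\hat v:=\det(\nabla\Phi)\,\nabla\Phi^{-1}\,v\circ\Phi,\qquad\hat B:=\det(\nabla\Phi)\,\nabla\Phi^{-1}(B\circ\Phi)\nabla\Phi^{-\top},$$
where $\nabla\Phi^{-1}$ is the inverse matrix. We define $\hat Q$ by $\int\varphi\,dQ=\int(\varphi\circ\Phi)|\partial_1\Phi|\,d\hat Q$. This preserves (3.1) and the definition of a regular pair, with $G,e,n$ replaced by $\mathbb H,e_1,e_d$.

The formula $\mathcal L\hat v:=\det(\nabla\Phi)\,(Dv)\circ\Phi$ defines a first order operator with smooth coefficients. We drop the hats and regard $\tau$ and $W$ as functions of $\xi$. Then $N(v)=\int_{\mathbb H}W(\xi,\mathcal Lv)$. We place the origin in $\mathcal S$.

Call an operator *conormal* if it is a combination, with smooth coefficients, of $1$, $\partial_\alpha$ ($\alpha<d$) and $\xi_d\partial_d$. For solenoidal $v=(v',v_d)$ we have $\partial_dv_d=-\operatorname{div}'v'$. Freezing the coefficient of $\partial_dv'$ at $\xi_d=0$, we can therefore write
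$$\mathcal Lv=M(\xi')\,\partial_dv'+\mathcal Zv,\qquad M(\xi')a:=|\nabla\Phi^{-\top}e_d|\,(\nabla\Phi\,a)\odot n, \tag{4.1}$$
with $\mathcal Z$ conormal. The map $M(\xi')$ is injective on $\mathbb R^{d-1}$, so it has a smooth left inverse $M^\dagger(\xi')$. Moreover, $M(\xi')e_1$ is a negative multiple of $\tau(\xi',0)$.

*Step 2: averaging.* Let $\varrho$ be a smooth probability density with compact support in $\{\omega\in\mathbb R^d:1<\omega_d<2,\ -\omega'/\omega_d\in\mathcal S\}$. For small $\ell>0$ put
$$\lambda:=1+\ell\omega_d,\qquad T\xi:=\lambda\xi+\ell(\omega',0).$$
By convexity, the sets $T^{-1}\overline{\mathcal C}$ with $\omega\in\operatorname{supp}\varrho$ lie in a compact subset of $\mathcal C\cup\mathcal S$. Define
$$v_\ell:=\int\lambda^{d-1}\,v\circ T\;\varrho\,d\omega,\qquad Q_\ell:=\int\lambda^{-1}\,(T^{-1})_\#Q\;\varrho\,d\omega .$$
This pair satisfies (3.1). The measure $Q_\ell$ has a nonnegative density in $C_c^\infty(\mathcal S)$ and converges weakly to $Q$. It dominates the corresponding average of $Q_a$, which converges to $Q_a$ in $L^1$.

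Conormal derivatives can be moved onto $\varrho$, by means of the identities
$$\partial_\alpha(v\circ T)=\frac\lambda\ell\,\partial_{\omega_\alpha}(v\circ T),\qquad\xi_d\partial_d(v\circ T)=\frac\lambda\ell\Big(\partial_{\omega_d}-\sum_{\alpha<d}\xi_\alpha\partial_{\omega_\alpha}\Big)(v\circ T). \tag{4.2}$$
Hence $v_\ell$ is smooth in $\mathbb H$, and all its iterated conormal derivatives are integrable.

*Step 3: the energy of $v_\ell$.* On symmetric matrices define
$$\mathcal A:=I+\big(M(\xi')-M((T\xi)')\big)M^\dagger((T\xi)').$$
Then $\mathcal A=I+O(\ell)$ and $\mathcal A\,M((T\xi)')=M(\xi')$. By (4.1),
$$\mathcal Lv_\ell=\int\lambda^d\mathcal A\,(\mathcal Lv)\circ T\;\varrho\,d\omega+E_\ell v, \tag{4.3}$$
where
$$E_\ell v:=\int\big[\lambda^{d-1}\mathcal Z(v\circ T)-\lambda^d\mathcal A\,(\mathcal Zv)\circ T\big]\varrho\,d\omega .$$
In (4.3), $\lambda^d(\mathcal Lv)\circ T$ is the image of the measure $\mathcal Lv$ under $T^{-1}$.

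We treat $E_\ell$ by Friedrichs' commutator argument [6]. The bracket is a conormal operator applied to $v\circ T$. Its coefficients are smooth in $(\xi,\omega,\ell)$ and vanish at $\ell=0$. By (4.2) and integration by parts in $\omega$, the operators $E_\ell$ are uniformly bounded in $L^1$ on all fields supported in a fixed ball, solenoidal or not. They tend to zero on $C_c^\infty(\mathbb H)^d$. Hence $E_\ell v\to0$ in $L^1$.

We claim that
$$W(\xi,\mathcal AA)\le(1+C\ell)\,W(T\xi,A)\qquad\text{if }T\xi\in\overline{\mathcal C}. \tag{4.4}$$
If $\xi_d$ is bounded below, this follows from $W(T\xi,A)\ge c|A|$. For small $\xi_d$, put $\hat\tau:=\tau/|\tau|$ and $\hat A:=A/|A|$, so that
$$W(\xi,A)=|A|\Big(1-|\tau(\xi)|+\tfrac12|\tau(\xi)|\,|\hat A-\hat\tau(\xi)|^2\Big).$$
The function $1-|\tau|$ is $\xi_d$ times a smooth positive function. Thus both $1-|\tau|$ and $|\tau|$ change by a factor $1+O(\ell)$ between $\xi$ and $T\xi$.

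The map $\pi(\hat A):=\mathcal A\hat A/|\mathcal A\hat A|$ has Lipschitz constant $1+O(\ell)$ on the unit sphere. The smooth function $\pi(\hat\tau(T\xi))-\hat\tau(\xi)$ vanishes at $\ell=0$. It also vanishes at $\xi_d=0$, because $\mathcal AM((T\xi)')e_1=M(\xi')e_1$. It is therefore $O(\ell\xi_d)$, and
$$|\pi(\hat A)-\hat\tau(\xi)|^2\le(1+C\ell)\,|\hat A-\hat\tau(T\xi)|^2+C\ell\,\xi_d^2 .$$
The last term is at most $C\ell(1-|\tau(T\xi)|)$. This proves (4.4).

From (4.3), (4.4) and the sublinearity of $W$,
$$N(v_\ell)\le(1+C\ell)N(v)+2\|E_\ell v\|_{L^1}=N(v)+o(1).$$

*Step 4: smoothness up to the wall.* Fix $\ell$ and write $(v,Q)$ for $(v_\ell,Q_\ell)$. For small $t>0$, the field $v^t:=v(\cdot+te_d)$ is smooth on $\overline{\mathbb H}$ and has compact support in $\mathcal C\cup\mathcal S$. Since $\xi_d\nabla v\in L^1$, dominated convergence gives
$$N(v^t)\le N(v)+Ct\int_{\{\xi_d>t\}}(|\nabla v|+|v|)=N(v)+o(1)\qquad(t\to0).$$
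Let $f_t:=\int_0^tv'\,d\xi_d$. All tangential derivatives of $v$ are integrable, so $f_t\to0$ in every $C^j$ norm. By (3.1),
$$v^t_d(\cdot,0)=-\partial_1Q-\operatorname{div}'f_t .$$

For an $\mathbb R^{d-1}$-valued field $f$, put $\mathcal B[f]:=\eta(\xi_d/t_1)\,f\wedge e_d$. We fix $t_1$, independently of $t$, so small that the fields below have compact support in $\mathcal C\cup\mathcal S$. Then
$$\tilde v:=v^t-\operatorname{Div}\mathcal B[f_t]$$
is solenoidal, $\tilde v_d(\cdot,0)=-\partial_1Q$, and $N(\tilde v)\le N(v)+o(1)$.

Finally, $B:=\mathcal B[Qe_1+\int_0^{\xi_d}\tilde v']$ satisfies $Be_d=Qe_1$ on $\mathcal S$, and $\operatorname{Div}B=\tilde v$ for $\xi_d<t_1/2$. So $(\tilde v,Q)$ is regular. A diagonal choice of $\ell$ and $t$ ends the proof. $\square$

## 5. Convergence of the flow

We first attach a layer to a regular pair. The parameter $\theta$ gives the layer a width of order $\varepsilon r^{1/2}$ near the edge.

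**Proposition 5.1.** *Let $(v,Q)$ be regular and let $\theta>0$. There are $w_g\in Y_g$ with*
$$\limsup F_g(w_g)\le N(v)+\int_\Sigma kQ+\frac29\int_\Sigma\frac{u^3}{Q+\theta ur^{1/2}}+C_0\theta, \tag{5.1}$$
*where $C_0$ does not depend on $v,Q,\theta$. With a constant that may depend on them,*
$$|w_g|\le C,\qquad\delta^2|\nabla w_g|\le C\varepsilon,\qquad\int_\Omega|\nabla w_g|\le C. \tag{5.2}$$

*Proof.* Write $v=v_0+\operatorname{Div}B$ and put
$$h:=3Q/u+3\theta r^{1/2},\qquad B_g^0:=u_g\,r^{1/2}\chi\,e\wedge n,\qquad B_g:=B+\theta B_g^0 .$$
Then $h$ is comparable to $r^{1/2}$, and $B_gn=\frac13u_gh\,e$ on $\Sigma$ for large $g$. For $j\le2$,
$$|\nabla^jh|\le Cr^{1/2-j},\qquad|\nabla^jB_g^0|\le C\min(1,gr)\,r^{1/2-j}. \tag{5.3}$$

The layer is the set $\{x+tn(x):x\in\Sigma,\ 0<t<\varepsilon h(x)\}$. In it we put $\zeta:=\delta/(\varepsilon h)$ and $P_g:=1-(1-\zeta)^3$. Elsewhere $P_g:=1$. Define
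$$w_g:=\varepsilon v_0+\varepsilon\operatorname{Div}(P_gB_g).$$
This field is solenoidal and vanishes on $\partial\Omega\setminus\overline\Sigma$. On $\Sigma$ it equals $3B_gn/h=u_ge$. The estimates below show that it is Lipschitz, so $w_g\in Y_g$. We distinguish three regions.

*The edge region* consists of the points $x+tn(x)$ with $r(x)<1/g$ and $t\le r(x)/L$. Its volume is $O(g^{-2})$. For large $g$, the fields $B$ and $v_0$ vanish in a fixed neighborhood of it. In particular, $w_g=0$ in the rest of the layer over $\{r<1/g\}$. In the edge region $r\le C\varepsilon h$, and so $|\nabla^jP_g|\le Cr^{1-j}/(\varepsilon h)$ for $j\le2$. By (5.3), $|w_g|\le Cgr$ and $|\nabla w_g|\le Cg$. The contribution to $F_g$ is $O(\varepsilon)$.

*Outside the layer and the edge region*, $w_g=\varepsilon(v+\theta\operatorname{Div}B_g^0)$. Since $B_g^0$ is supported where $\delta\le r/L$, (5.3) gives $\int|\nabla^2B_g^0|\le C$ and $\int|\nabla^2B_g^0|^2\le Cg$. The contribution is at most $N(v)+C\theta+O(\varepsilon)$, with $C$ independent of $v,Q,\theta$.

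*In the layer over $\{r\ge1/g\}$* we have $\varepsilon h\le Cr$. Hence
$$|\nabla P_g|\le\frac{C(1-\zeta)}{\varepsilon h},\qquad\nabla^2P_g=-\frac{6(1-\zeta)}{(\varepsilon h)^2}\,n\otimes n+O\Big(\frac{1-\zeta}{\varepsilon hr}\Big),$$
and $B_gn=\frac13u_ghe+O(\delta r^{-1/2})$. Write $\tau_0:=-e\odot n$ for the value of $\tau$ at the foot of the normal. We obtain
$$Dw_g=b\,\tau_0+R_1+R_2,\qquad b:=\frac{2u_g(1-\zeta)}{\varepsilon h},\qquad|R_1|\le\frac{C(1-\zeta)}r,\quad|R_2|\le\frac{C\varepsilon}{r^{3/2}}\le\frac Cr .$$
The same computation gives $|w_g|\le C$ and $|\nabla w_g|\le C/(\varepsilon h)$. Together with the bounds in the other two regions, this proves (5.2).

Now split
$$W(x,Dw_g)=\big(|Dw_g|-\tau_0\cdot Dw_g\big)+(\tau_0-\tau)\cdot Dw_g. \tag{5.4}$$
For $b\ge0$ and any $R$,
$$|b\tau_0+R|-\tau_0\cdot(b\tau_0+R)\le\min\big(2|R|,\ |R|^2/(2b)\big).$$
The first bound shows that $W(x,Dw_g)\le C/r$. Hence the density of $F_g$, integrated across the layer, is at most $Cr^{-1/2}$, which is integrable on $\Sigma$.

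At a fixed point of $\Sigma$, the second bound shows that the first term of (5.4) is at most $|R_1|^2/(2b)+2|R_2|=O(\varepsilon)$. The second term of (5.4) equals $k\,\delta\,b+O(\varepsilon)$. The integral across the layer therefore tends to
$$\lim\int_0^{\varepsilon h}\Big(\frac{k\,\delta\,b}\varepsilon+\frac\varepsilon2b^2\Big)d\delta=k\,\frac{uh}3+\frac{2u^2}{3h}.$$
Since $uh/3=Q+\theta ur^{1/2}$, dominated convergence yields (5.1). $\square$

We can now prove the main result.

**Theorem 5.2.** *In the setting of Section 2, assume (2.1) and (H). Then $(\mathcal P_\infty)$ has a solution, $0<m<\infty$, and*
$$\min_{Y_g}J_g=g\int_\Sigma u\,dS+m\,g^{1/2}+o(g^{1/2}). \tag{5.5}$$
*All solutions of $(\mathcal P_\infty)$ have the same density $Q_a$. Put $h:=3Q_a/u$. Every family $y_g$ of almost minimizers has the following properties.*

(i) *For every $Z>0$, strongly in $L^2(\Sigma;H^1(0,Z))$,*
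$$y_g(x+g^{-1/2}zn)\to u\,(1-z/h)_+^2\,e .$$

(ii) *Every sequence $g\to\infty$ has a subsequence along which $g^{1/2}y_g\to v$ in $L^p_{\rm loc}(G)$ for $p<d/(d-1)$, and $g^{1/2}y_g\,dx\rightharpoonup v\,dx+e\,Q$, where $(v,Q)$ solves $(\mathcal P_\infty)$.*

(iii) *$g^{-1/2}\|Dy_g\|^2\to m=\frac43\int_\Sigma u^2/h$, and $g^{1/2}\int_\Omega W(x,Dy_g)\to m/2$.*

(iv) *There is $c>0$ such that, for all large $g$,*
$$\operatorname{meas}\{\delta>c,\ |y_g|>c\,g^{-1/2}\}\ge c,\qquad\int_{\{\delta>c\}}|Dy_g|\,dx\ge c\,g^{-1/2}.$$

*Proof.* Let $(v,Q)$ be admissible. We apply Proposition 5.1 to the pairs $(v_j,Q_j)$ of Proposition 4.1. We have $\min(Q_j,Q_a)\to Q_a$ in $L^1$, and the last integrand in (5.1) is at most $u^2r^{-1/2}/\theta$. So the upper limit in $j$ of the right side of (5.1) is at most $F(v,Q)+C_0\theta$. Consequently,
$$\text{the infimum of }\limsup_{g\to\infty}F_g(w_g)\text{ over the families of Proposition 5.1 is at most }m. \tag{5.6}$$
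The choice $v=0$, $Q=0$, $\theta=1$ shows also that $\min F_g$ is bounded.

Let $y_g$ be almost minimizers. By (2.3), $F_g(y_g)=\min F_g+o(1)$. Given any sequence $g\to\infty$, Proposition 3.2 provides a subsequence and limits $(v,Q)$ and $s$ with
$$m\le F(v,Q)\le F(v,Q)+\frac12\iint(s-s_*)^2\le\liminf F_g(y_g)\le\limsup F_g(y_g)\le m .$$
Since $F_g(y_g)$ is bounded, $m$ is finite. Thus $(v,Q)$ is a solution and $s=s_*$. This proves (5.5) and (ii). The last term of $F$ is positive, so $m>0$. The functional $F$ is convex, and its last term is strictly convex in $Q_a$. Hence $Q_a$ is unique.

Multiplying $(v,Q)$ by $\lambda>0$ multiplies the first two terms of $F$ by $\lambda$ and the last by $1/\lambda$. At a solution, the last term therefore equals $m/2$. The sum of the lower bounds (b) and (c) of Proposition 3.2 is attained in the limit, so each of them is attained. This proves (iii).

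By (3.3) and (iii), $\limsup\iint_{z<Z'}|\partial_zU_g|^2\le\iint s_*^2$ for every $Z'$. We apply weak lower semicontinuity on $\{Z<z<Z'\}$ and let $Z'\to\infty$. It follows that the norms of $\partial_zU_g$ on $\{z<Z\}$ converge to the norm of the weak limit. This gives (i). The limits in (i) and (iii) do not depend on the subsequence.

Suppose that (iv) fails. Taking $c=1/j$, we find a sequence along which either $v_g\to0$ locally in measure or $Dv_g\to0$ in $L^1_{\rm loc}(G)$. Let $(v,Q)$ be a limit as in (ii). In the first case $v=0$. In the second case $v$ is a rigid motion of $G$ that vanishes outside $\Omega$, so again $v=0$. In flat coordinates (3.1) then reads $\partial_1\hat Q=0$. Since $\hat Q$ has compact support, it vanishes. This contradicts $Q_a>0$. $\square$

**Remark 5.3.** By (5.5) and (i), neither $m$ nor $h$ depends on the choice of $\sigma$. By (5.5) and (iii), the total dissipation $\|Dy_g\|^2+g\int|Dy_g|$ equals $g\int_\Sigma u+\frac32m\,g^{1/2}+o(g^{1/2})$.

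### 5.1. Recovering the wall stress

Let $y_g$ solve $(\mathcal P_g)$. By [4, Sec. 3], there is a symmetric multiplier $q_g$ with $|q_g|\le1$ and $q_g\cdot Dy_g=|Dy_g|$ such that
$$\int_\Omega(Dy_g+gq_g)\cdot Dw=0\qquad\text{for all solenoidal }w\in H_0^1(\Omega)^d .$$
For $\varphi\in C_c^\infty(\Sigma)$, the solenoidal field $w_\varphi:=\operatorname{Div}(\varphi\,\delta\,\chi\,e\wedge n)$ has trace $\varphi e$. The shear stress exerted by the wall is the distribution
$$\langle t_g,\varphi\rangle:=\int_\Omega(Dy_g+gq_g)\cdot Dw_\varphi .$$

**Corollary 5.4.** *Under the assumptions of Theorem 5.2, and for any choice of the multipliers, $g^{-1/2}(t_g-g)\to2u/h$ in the sense of distributions on $\Sigma$.*

*Proof.* For small $|t|$, the speeds $u+t\varphi$ and $u_g+t\varphi$ satisfy our assumptions. Let $y_g^t$ and $m(t)$ be the corresponding solution and limit value. By convexity,
$$t\langle t_g,\varphi\rangle\le J_g(y_g^t)-J_g(y_g).$$
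A solution of $(\mathcal P_\infty)$ for $t=0$ is admissible for every $t$. Hence (5.5) gives
$$\limsup\ t\,g^{-1/2}\langle t_g-g,\varphi\rangle\le m(t)-m(0)\le\frac29\int_\Sigma\frac{(u+t\varphi)^3-u^3}{Q_a}.$$
We divide by $|t|$ and let $t\to0$ from both sides. The limit density is $\frac23u^2/Q_a=2u/h$. $\square$

## 6. Regularization and inertia

### 6.1. The regularized problem

In our notation, the Tikhonov regularization of the dual problem in [4, Sec. 4] replaces $J_g$ by
$$J_{g,\gamma}(y):=\frac12\|Dy\|^2+g\int_\Omega H(|Dy|)\,dx,\qquad H(t):=\begin{cases}t^2/(2\beta),&t\le\beta,\\ t-\beta/2,&t\ge\beta,\end{cases}\qquad\beta:=\frac{2g}\gamma .$$

**Theorem 6.1.** *Under the assumptions of Theorem 5.2, let $\gamma=\gamma(g)>0$. Then $\min_{Y_g}J_{g,\gamma}$ has the expansion (5.5) if and only if $\gamma/g^{3/2}\to\infty$. In that case the regularized solutions satisfy (i)–(iv).*

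*Proof.* We have $0\le J_g-J_{g,\gamma}\le g^2|\Omega|/\gamma$. If $\gamma/g^{3/2}\to\infty$, this is $o(g^{1/2})$. The expansion follows, and the regularized solutions are almost minimizers.

Otherwise $\beta\ge c\varepsilon$ along a sequence. The function $H$ is nondecreasing and $1$-Lipschitz, and $H(t)\le\beta^{-1/2}t^{3/2}$. Thus
$$H(|A+A'|)\le|A|+\beta^{-1/2}|A'|^{3/2}.$$
By (2.2), $\int|Dw_g^0|^{3/2}\le C$ and $\|Dw_g^0\|^2\le C\log g$. Let $y_g$ solve $(\mathcal P_g)$ and fix $t>0$. Then
$$
\begin{aligned}
J_{g,\gamma}\big((1-t\varepsilon)y_g+t\varepsilon w_g^0\big)&\le(1-t\varepsilon)J_g(y_g)+Ct\varepsilon\log g+Ct^{3/2}g^{1/2}\\
&=J_g(y_g)-g^{1/2}\Big(t\int_\Sigma u-Ct^{3/2}+o(1)\Big).
\end{aligned}
$$
For small $t$ the bracket has a positive limit, so the expansion fails. $\square$

### 6.2. Flows with inertia

Let $\mathsf b(y,w,z):=\int_\Omega(y\cdot\nabla)w\cdot z$. A stationary flow with Reynolds number $\mathrm{Re}\ge0$ is a field $y\in Y_g$ such that, for all $w\in Y_g$,
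$$\int_\Omega Dy\cdot D(w-y)+\mathrm{Re}\;\mathsf b(y,y,w-y)+g\int_\Omega(|Dw|-|Dy|)\ge0. \tag{6.1}$$
The layers of Proposition 5.1 serve as extensions of Hopf type [9] for this problem. The scale $g^{1/2}$ below also occurs in the energy stability bounds of [12] for Poiseuille flow.

**Theorem 6.2.** *Under the assumptions of Theorem 5.2, let $\mathrm{Re}=o(g^{1/2})$. Then any solutions $y_g$ of (6.1) are almost minimizers. In particular, they satisfy (i)–(iv).*

*Proof.* Take a family $w_g$ from Proposition 5.1 and put $z:=w_g-y_g\in H_0^1(\Omega)^d$. Since $\mathsf b(y_g,z,z)=0$, inequality (6.1) gives
$$J_g(y_g)+\tfrac12\|Dz\|^2\le J_g(w_g)+\mathrm{Re}\,\big(\mathsf b(w_g,w_g,z)-\mathsf b(z,w_g,z)\big).$$
By Hardy's inequality, $\|z/\delta\|\le C\|\nabla z\|=C\|Dz\|$. By (5.2), $\|\delta\nabla w_g\|^2\le C\varepsilon$. Therefore
$$|\mathsf b(z,w_g,z)|\le C\varepsilon\|Dz\|^2,\qquad|\mathsf b(w_g,w_g,z)|\le C\varepsilon^{1/2}\|Dz\| .$$
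Since $\varepsilon\,\mathrm{Re}\to0$, we obtain $J_g(y_g)\le J_g(w_g)+C\varepsilon\,\mathrm{Re}^2=J_g(w_g)+o(g^{1/2})$. By (2.3) and (5.6), $\limsup F_g(y_g)\le m$. $\square$

## 7. The driven cavity with a discontinuous lid

By Proposition 2.1(a), the preceding results apply to the square and to the cube with a uniform lid speed that is cut off at distance $1/g$ from the edge. For the square we now remove the cutoff. This gives the boundary data of [4, Sec. 7.1].

After a reflection, $\Omega=(0,1)^2$, $\Sigma=(0,1)\times\{0\}$ and $u=1$. In polar coordinates $(\rho,\vartheta)$ at the origin, Taylor's scraping flow [18] has the biharmonic stream function
$$\psi_T=\rho\;\frac{\frac{\pi^2}4\sin\vartheta-\frac\pi2\vartheta\sin\vartheta-\vartheta\cos\vartheta}{\frac{\pi^2}4-1}.$$
Its velocity $\operatorname{curl}\psi_T:=(\partial_2\psi_T,-\partial_1\psi_T)$ is $e_1$ on the lid and zero on the side wall. Let $\psi^s_g$ be the sum of $\eta(g\rho)\psi_T$ and its mirror image in the line $x_1=\frac12$. Put
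$$y_g^s:=\operatorname{curl}\psi_g^s,\qquad u_g:=1-\eta(gx_1)-\eta(g(1-x_1)).$$
The class $y_g^s+Y_g$ does not depend on the cutoff. It consists of the solenoidal fields with the discontinuous boundary data that differ from the two corner singularities by an $H^1$ field.

A *cavity flow* is a field $y$ in this class that has a multiplier $q$, with $|q|\le1$ and $q\cdot Dy=|Dy|$, such that $\int(Dy+gq)\cdot Dz=0$ for all solenoidal $z\in C_c^\infty(\Omega)^2$.

**Theorem 7.1.** *For every large $g$ there is a unique cavity flow $y_g$. It satisfies (ii) and (iv) of Theorem 5.2, and (i) holds in $L^2(\Sigma\times(0,Z))$. Its stream function $\psi_g$, normalized to vanish on $\partial\Omega$, satisfies*
$$\frac4{9m}\le\liminf g^{1/2}\max\psi_g\le\limsup g^{1/2}\max\psi_g\le\frac m4 .$$

*Proof.* For $z=\operatorname{curl}\varphi$ with $\varphi\in C_c^\infty(\Omega)$, put
$$l(z):=\int Dy_g^s\cdot Dz=\int\Delta^2\psi_g^s\;\varphi .$$
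The function $\Delta^2\psi_g^s$ is $O(g^3)$ and is supported within distance $1/g$ of the two corners. By Poincaré's inequality, the $L^2$ norm of $\varphi$ on this set is at most $Cg^{-2}\|\nabla^2\varphi\|$. Hence $|l(z)|\le C\|Dz\|$, and $l$ extends to all solenoidal fields in $H_0^1$. Also $\int|Dy_g^s|\le C/g$.

Let $\bar y$ solve $(\mathcal P_g)$. By the subdifferential sum rule, $y_g^s+\tilde y$ is a cavity flow if and only if $\tilde y$ minimizes
$$\tfrac12\|D\tilde y\|^2+l(\tilde y-\bar y)+g\int|D(y_g^s+\tilde y)|$$
over $Y_g$. This functional is continuous, coercive and strictly convex, which gives existence and uniqueness. Comparing $\tilde y$ with $\bar y$, and using the strong convexity of $J_g$, we find
$$\tfrac12\|D(\tilde y-\bar y)\|^2\le J_g(\tilde y)-J_g(\bar y)\le C\|D(\tilde y-\bar y)\|+C .$$
Thus $J_g(\tilde y)\le\min J_g+C$, and Theorem 5.2 applies to $\tilde y$. The field $y_g^s$ is bounded and is supported within distance $1/g$ of the corners. It does not affect the stated limits. Moreover $\psi_g^s=O(1/g)$.

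Let $\tilde\psi$ be the stream function of $\tilde y$, extended by zero to $\mathbb H$. Then $(\partial_2^2-\partial_1^2)\tilde\psi=(D\tilde y)_{12}$. For the stress (A.2) with $\kappa=\frac12$, we have $W(x,A)=|A|+(1-\kappa x_2)A_{12}\ge(A_{12})_+$ in $\Omega$. D'Alembert's formula, with zero data at large $x_2$, and (iii) give
$$\tilde\psi(x)=\frac12\int_{\{\xi_2-x_2>|\xi_1-x_1|\}}(D\tilde y)_{12}\,d\xi\le\frac12\int_\Omega W(\xi,D\tilde y)\,d\xi=\Big(\frac m4+o(1)\Big)\varepsilon .$$

On the other hand, by (i), $\tilde\psi(\cdot,\varepsilon Z)/\varepsilon$ converges in $L^2(\Sigma)$ to $\int_0^Z(1-z/h)_+^2\,dz$. This function increases to $Q_a$ as $Z\to\infty$. Hence $\liminf g^{1/2}\max\tilde\psi\ge\operatorname{ess\,sup}Q_a$. By (iii), $m=\frac49\int_0^1Q_a^{-1}$, so $\operatorname{ess\,sup}Q_a\ge4/(9m)$. $\square$

## 8. Conclusions

Under (H), the convex problem $(\mathcal P_\infty)$ determines the second term of the energy, the velocity in the wall layer and the viscous correction to the wall stress. It also characterizes the limit points of the return flow. The shrinking of the yielded region observed in [4] does not end in a collapse onto the lid. To follow the energy to second order, the regularization parameter has to grow faster than $g^{3/2}$.

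We have not proved that the return flow $v$ is unique, nor obtained a rate of convergence. Statement (iv) bounds from below the volume of the moving fluid and the depth of the yielded region. It does not bound the volume of the yielded region, and it does not establish the existence of stagnant zones. Finally, the computations in [17] suggest that inertia stays negligible beyond the range of Theorem 6.2.

## Appendix

*Proof of Proposition 2.1.* We work in a tubular neighborhood of $\partial G$, where we take $\delta$ to be the distance and $n=\nabla\delta$. Let $p$ be a smooth function that is constant along the normals. We look for
$$\sigma=-pI-a\odot n+b\,n\otimes n,\qquad a\cdot n=0 .$$
The equation $\operatorname{Div}\sigma=0$ holds if
$$\partial_na+(\Delta\delta)\,a+(\nabla^2\delta)\,a=-\nabla p,\qquad\partial_nb+(\Delta\delta)\,b=\operatorname{div}a. \tag{A.1}$$
These are linear ordinary differential equations along the normals. We solve them one after the other, with $a=e$ and $b=0$ on $\partial G$. The first equation preserves the relation $a\cdot n=0$.

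We have $|\tau|^2=|a|^2+\frac{d-1}{2d}b^2$. Hence, on $\partial G$,
$$\tau=-e\odot n,\qquad-\partial_n|\tau|=e\cdot\nabla p+\Delta\delta+(\nabla^2\delta)e\cdot e .$$
We choose $p=\kappa\,(\Phi^{-1})_1$ on $\partial G$, so that $e\cdot\nabla p=\kappa/|\partial_1\Phi|$.

(a) For $\Phi=\mathrm{id}$ the solution is
$$\sigma=-\kappa x_1I-(1-\kappa x_d)\,e_1\odot e_d. \tag{A.2}$$
It satisfies (H) if $\kappa>0$ and $\kappa x_d\le\frac12$ on $\Omega$.

(b) Keep this value of $\kappa$. If $\Phi$ is close to the identity in $C^5$, the tubular neighborhood contains $\overline\Omega$. The field $\sigma$ given by (A.1) is then $C^1$-close to (A.2) on the normal segments that join a neighborhood of $\overline\Omega$ to $\partial G$. Thus $\partial_n|\tau|\le-\kappa/2$ on these segments, and (H) follows.

(c) For large $\kappa$ we have $-\partial_n|\tau|\ge1$ on $\Phi(\partial\mathbb H\cap\{|\xi|\le2R\})$. Hence $|\tau|\le1-\delta/2$ in a neighborhood of this set in $\overline G$. That neighborhood contains $\overline\Omega$ if $t_0$ is small. $\square$
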